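# Short Proofs of the Convex Hull Descriptions in Relief-based Anesthesiologist Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the two convex hull results of Sinha, Bansal, Ozaltin and Russell (2026) for scheduling anesthesiologists under a relief order. The first concerns one anesthesiologist who can cover up to $k$ operating rooms at a time, where $k$ is a positive integer. The second concerns one operating room and any number of anesthesiologists. The original proofs use disjunctive programming, linear programming duality, Fourier–Motzkin elimination and total unimodularity. Our proofs need only the definition of a convex combination. Following a known geometric method, we represent the variables by intervals placed end to end and read off an explicit decomposition of every fractional point into binary schedules. The construction also gives the convex hull of the whole first-stage feasible set when $k$ is at least the number of rooms.

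**Keywords:** OR in health services; Relief order; Convex hull; Valid inequalities; Dependent rounding

## 1 Introduction

An anesthesiology department must decide each day when each anesthesiologist goes home and which operating rooms (ORs) they cover until then. To spread late duty fairly, the department may fix in advance a *relief order* in which they leave. Sinha et al. (2026) model these decisions as the first stage of a stochastic integer program.

The main theoretical results of that paper, its Propositions 4 and 6, describe the convex hulls of two sets built from the first-stage constraints. One set isolates an anesthesiologist, and the other isolates an OR. The two results are proved there by different methods.

We prove both, in their original generality, from one picture. A fractional anesthesiologist who is on duty in period $t$ to the extent $s$ is drawn as the interval $(0,s]$, and the fractional assignments are drawn end to end inside it. For one OR, the inequalities say that the assignments fit. For one anesthesiologist, they say that the assignments wrap around at most $k$ times and that none overlaps itself. Every cross-section of the picture is then a feasible schedule, and the average of the cross-sections is the fractional point.

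Section 2 discusses earlier work, Section 3 states the constraints, Section 4 contains the proofs, and Section 5 concludes.

## 2 Literature Review

Section 2.1 recalls the existing proofs, Section 2.2 credits the ideas we use, and Section 2.3 lists our contributions.

### 2.1 Convex Hulls in Relief-based Scheduling

For one anesthesiologist, Sinha et al. (2026) split the set by relief period, apply total unimodularity to each piece, and form the extended formulation of Balas (1998). They project it by linear programming duality, listing five families of rays that generate the dual cone by Fourier–Motzkin elimination. For one OR, they pass to cumulative variables and show that an auxiliary system is totally unimodular. They then carry its integral extreme points back through a linear map, using a result of Vielma (2015). We know of no other proofs of these two propositions. We keep their use of cumulative sums and need none of the other steps.

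### 2.2 Constructive Methods for Convex Hull Proofs

Bertsimas et al. (1999) prove that several classical polyhedra are integral by dependent randomized rounding. Zuckerberg (2016) proves convex hull descriptions by representing variables as sets. Gupte et al. (2020, Theorem 4) and Bärmann and Schneider (2021) develop the version on the unit interval, which is the method used here.

Our placement rules also have precedents. Wrapping intervals around a circle is the scheduling rule of McNaughton (1959), is closely related to the systematic sampling of Madow (1949), and appears in the subroutine MATCH of Bärmann and Schneider (2021). The set for one OR resembles the multiple-choice problems with staircase compatibility of Bärmann et al. (2018), who also decompose fractional points into integral ones. These works supply ideas only, and no result from them is assumed below.

### 2.3 Contributions

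The inequalities and the two descriptions are due to Sinha et al. (2026), and the method is due to the authors in Section 2.2. This paper contributes:

i. Proofs of both descriptions from one elementary construction, with no auxiliary polyhedron, projection, duality, total unimodularity or extreme-point argument.

ii. An explicit convex decomposition of every point of either hull.

iii. An extension to all anesthesiologists when an OR may have several of them at once, and to all ORs when the limit $k$ is removed.

## 3 Model Formulation

Only the first-stage constraints are needed. Table 1 lists the notation. The sets $I$, $J$ and $T$ are finite, nonempty and numbered from 1.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $I$ | anesthesiologists, numbered in relief order |
| $J$, $T$ | ORs and periods |
| $k$ | positive integer limiting the number of ORs covered by one anesthesiologist at a time |
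| $x_{i,t}$ | 1 if $t$ is the last period worked by $i$, and 0 otherwise |
| $y_{i,j,t}$ | 1 if $i$ covers OR $j$ in period $t$, and 0 otherwise |
| $s_{i,t}$ | abbreviation for $\sum_{\tau=t}^{\lvert T\rvert}x_{i,\tau}$, with $s_{i,\lvert T\rvert+1}=0$ |

The first-stage feasible set $\mathcal P$ consists of the binary vectors $(\mathbf x,\mathbf y)$ satisfying

$$\sum_{i\in I}y_{i,j,t}\le 1\qquad \forall j\in J,\ t\in T, \tag{1a}$$

$$\sum_{t\in T}x_{i,t}=1\qquad \forall i\in I, \tag{1b}$$

$$\sum_{\tau=1}^{t}x_{i+1,\tau}\le\sum_{\tau=1}^{t}x_{i,\tau}\qquad \forall i\in I\setminus\{|I|\},\ t\in T, \tag{1c}$$

$$\sum_{j\in J}y_{i,j,t}\le k\,s_{i,t}\qquad \forall i\in I,\ t\in T. \tag{1d}$$

Under (1b), we have $s_{i,1}=1$ and $\sum_{\tau\le t}x_{i,\tau}=1-s_{i,t+1}$. The relief order (1c) is therefore equivalent to

$$s_{i,t}\le s_{i+1,t}\qquad \forall i\in I\setminus\{|I|\},\ t\in T. \tag{2}$$

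## 4 Valid Inequalities

We begin with the step shared by both proofs.

**Definition 1.** *A* layout *of a vector $\mathbf z$ assigns to each coordinate $z_l$ a subset of $(0,1]$ that is a finite union of intervals and has length $z_l$. Its* slice *at $u\in(0,1]$ is the binary vector $\mathbf z(u)$ in which $z_l(u)=1$ exactly when $u$ lies in the set assigned to $z_l$.*

We have $\mathbf z=\int_0^1\mathbf z(u)\,du$, and there are finitely many distinct slices. Hence $\mathbf z$ is a convex combination of its slices, each weighted by the length of the set of $u$ that produce it. To show that $\mathbf z$ lies in the convex hull of a binary set, it suffices to find a layout whose slices all belong to that set.

Given $\mathbf x\ge 0$ satisfying (1b), we always assign to $x_{i,t}$ the interval $(s_{i,t+1},\,s_{i,t}]$. For each $i$, these intervals partition $(0,1]$, so every slice satisfies (1b). The intervals for periods $t,\dots,|T|$ together form $(0,s_{i,t}]$, so

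$$s_{i,t}(u):=\sum_{\tau=t}^{|T|}x_{i,\tau}(u)=\begin{cases}1&\text{if } u\le s_{i,t},\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

It remains to lay out $\mathbf y$.

The first family of inequalities of Sinha et al. (2026) is

$$y_{i,j,t}\le s_{i,t}\qquad\forall i\in I,\ j\in J,\ t\in T. \tag{4}$$

Fix $i\in I$. Let $\mathcal S_i$ be the set of binary vectors $(x_{i,t},y_{i,j,t})_{j\in J,\,t\in T}$ satisfying (1b) and (1d) for this $i$.

**Proposition 1** (Sinha et al. 2026, Proposition 4). *$\operatorname{conv}(\mathcal S_i)$ is the set of nonnegative vectors satisfying (1b), (1d) and (4) for this $i$.*

*Proof.* At a point of $\mathcal S_i$, either $s_{i,t}=1$, or $s_{i,t}=0$ and (1d) forces $y_{i,j,t}=0$. Thus (4) holds on $\mathcal S_i$, and the whole system holds on $\operatorname{conv}(\mathcal S_i)$.

Conversely, take a solution of the system. Fix $t$ and write $s=s_{i,t}$. If $s=0$, all $y_{i,j,t}$ are zero and receive the empty set. Otherwise, place half-open intervals $(a,b]$ of lengths $y_{i,1,t},\dots,y_{i,|J|,t}$ end to end, starting at $0$. Assign to $y_{i,j,t}$ the image of the $j$th interval under reduction modulo $s$ into $(0,s]$.

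By (4), each interval has length at most $s$, so the reduction is one-to-one on it and its image has length $y_{i,j,t}$. By (1d), the intervals lie in $(0,ks]$, where a point $u\le s$ has only the $k$ preimages $u,\,u+s,\,\dots,\,u+(k-1)s$. Hence $u$ lies in at most $k$ of the assigned sets if $u\le s$, and in none if $u>s$. By (3), this is constraint (1d) for the slice at $u$. Every slice therefore belongs to $\mathcal S_i$. □

**Example 1.** *Let $|J|=3$, $|T|=2$, $k=2$ and $(x_{i,1},x_{i,2})=(0.4,0.6)$. Let $y_{i,j,1}=0$ and $y_{i,j,2}=0.4$ for all $j$. Reduction modulo $0.6$ gives the three ORs the sets $(0,0.4]$, $(0.4,0.6]\cup(0,0.2]$ and $(0.2,0.6]$ in period 2. The slices cover the pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$, each with weight $0.2$. In the remaining slice, of weight $0.4$, the anesthesiologist leaves after period 1.*

The second family of inequalities strengthens (4) by using the relief order:

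$$\sum_{i'=1}^{i}y_{i',j,t}\le s_{i,t}\qquad\forall i\in I,\ j\in J,\ t\in T. \tag{5}$$

Fix $j\in J$. Let $\mathcal R_j$ be the set of binary vectors $(x_{i,t},y_{i,j,t})_{i\in I,\,t\in T}$ satisfying (1b) and (1c), together with (1a) and (4) for this $j$.

**Proposition 2** (Sinha et al. 2026, Proposition 6). *$\operatorname{conv}(\mathcal R_j)$ is the set of vectors with $0\le\mathbf x\le 1$ and $\mathbf y\ge0$ satisfying (1b) and (1c), together with (1a) and (5) for this $j$.*

*Proof.* At a point of $\mathcal R_j$, the left side of (5) is $0$ or $1$ by (1a). If it is $1$, then $1=y_{i',j,t}\le s_{i',t}\le s_{i,t}$ for some $i'\le i$, by (4) and (2). Thus (5) holds on $\mathcal R_j$, and the whole system holds on $\operatorname{conv}(\mathcal R_j)$.

Conversely, take a solution of the system. For each $t$, assign to $y_{1,j,t},\dots,y_{|I|,j,t}$ half-open intervals $(a,b]$ of those lengths, placed end to end in this order, starting at $0$. They are disjoint, so every slice satisfies (1a). By (5), the $i$th interval lies in $(0,s_{i,t}]$, so by (3) every slice satisfies (4). Finally, $s_{i,t}\le s_{i+1,t}$ and (3) give $s_{i,t}(u)\le s_{i+1,t}(u)$, so every slice satisfies (2), and hence (1c). Every slice therefore belongs to $\mathcal R_j$. □

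**Example 2.** *Let $|I|=|T|=2$, $s_{1,2}=0.4$ and $s_{2,2}=0.7$. Let $y_{1,j,2}=0.2$ and $y_{2,j,2}=0.5$, with no assignments in period 1. In period 2, the OR is covered by anesthesiologist 1 for $u\in(0,0.2]$ and by anesthesiologist 2 for $u\in(0.2,0.7]$. They are on duty for $u\in(0,0.4]$ and $u\in(0,0.7]$, respectively.*

Because the layout of $\mathbf x$ never changes, the construction can be applied to all anesthesiologists, or to all ORs, at once. Let $\mathcal S$ be the set of binary $(\mathbf x,\mathbf y)$ satisfying (1b)–(1d). Let $\mathcal R$ be the set of binary $(\mathbf x,\mathbf y)$ satisfying (1a)–(1c) and (4).

**Corollary 1.** *$\operatorname{conv}(\mathcal S)$ is described by nonnegativity, (1b)–(1d) and (4). $\operatorname{conv}(\mathcal R)$ is described by nonnegativity, (1a)–(1c) and (5). If $k\ge|J|$, the second system describes $\operatorname{conv}(\mathcal P)$.*

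*Proof.* Validity was shown above. For $\mathcal S$, use the layout of Proposition 1 for every $i$. The slices also satisfy (1c), by (2) and (3). For $\mathcal R$, use the layout of Proposition 2 for every $j$, noting that $\mathbf x\le 1$ follows from (1b) and nonnegativity. If $k\ge|J|$, summing (4) over $j$ gives (1d). Since (4) holds on $\mathcal P$, we then have $\mathcal P=\mathcal R$. □

The condition $k\ge|J|$ cannot simply be dropped, even if (1d) is added to the system.

**Example 3.** *Let $|I|=3$, $|J|=|T|=2$ and $k=1$. Take $s_{1,2}=s_{2,2}=\tfrac12$, $s_{3,2}=1$ and $y_{1,1,2}=y_{2,2,2}=y_{3,1,2}=y_{3,2,2}=\tfrac12$, with all other assignments zero. This point satisfies (1a)–(1d), (4) and (5). If it were a convex combination of points of $\mathcal P$, each point with positive weight would cover both ORs in period 2. In at least one of them, anesthesiologist 2, and hence also anesthesiologist 1, would have left after period 1. Anesthesiologist 3 would then cover two ORs, contradicting $k=1$.*

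## 5 Conclusion

Both convex hull descriptions of Sinha et al. (2026) follow from placing intervals end to end and taking slices. The inequalities say that the assignments fit within the intervals on which the anesthesiologists are on duty, and the slices give the convex decomposition. The same construction describes $\operatorname{conv}(\mathcal P)$ when $k\ge|J|$. For smaller $k$, Example 3 shows that further inequalities can be necessary, and we do not determine them here.
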